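# Forecasting BAD: Nonsmooth Byzantine-Robust Federated Learning at the Attack-Free Leading Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for non-convex Byzantine-robust Federated Learning (FL) rely on smooth losses, and their rates deteriorate with the error of the aggregation rule. For the gather-and-scatter rules of Ergisi, Massny, and Bitar, the known bound on the mean squared gradient norm is $360\zeta^2+\mathcal O(N/\sqrt T)$, with $N$ clients, $T$ rounds, and heterogeneity $\zeta$. We remove the smoothness assumption and improve both terms. Our server forecasts the next gradient of every client and aggregates the forecasts. For Lipschitz losses, any honest majority, and any resilient aggregation rule, it reaches Goldstein stationarity of radius $\rho$, up to the rule's error floor plus $\varepsilon$, in $\mathcal O(\rho^{-1}\varepsilon^{-3})$ rounds. The leading term is that of attack-free training. It depends neither on the dimension, nor on the number of malicious clients, nor on the rule. For smooth losses and an arbitrary scatter score, the same scheme gives $32\zeta^2+\mathcal O(1/\sqrt{NT})$, up to a lower-order term. Limiting the weight that the scatter score may move reduces the floor to the optimal order $(f/N)^2\zeta^2$ for $f$ malicious clients.

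## 1 Introduction

In federated learning (FL), a server trains a model from gradients that clients compute on their own data. Some clients may be malicious, and one of them suffices to control a plain average (Blanchard et al., 2017). The usual remedy is a robust aggregation rule. When the data are heterogeneous, no rule can identify the malicious clients with certainty, so training stops improving at a positive *error floor* (Karimireddy et al., 2022).

Ergisi et al. (2026) recently proposed `GatScHA`, a family of rules against what they call Byzantine adversarial disruption (BAD). A *gather* score removes outliers, and a freely chosen *scatter* score penalizes colluding clients that send similar updates. Their main theorem covers every scatter score. For $L$-smooth losses, initial suboptimality $\Delta$, heterogeneity $\zeta$, and noise variance $\sigma^2$, it gives

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L_{\mathcal H}(\theta_t)\|^2\le 360\zeta^2+\mathcal O\!\left(\frac{N\Delta+L\sigma^2}{\sqrt T}+\frac{L\Delta}{T}\right). \tag{1}
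$$

This guarantee has three shortcomings: *(i)* it excludes losses with kinks, such as hinge losses or those created by ReLU units; *(ii)* it becomes slower as clients are added; and *(iii)* its floor does not shrink with the fraction of malicious clients, a gap that its authors leave open. Better aggregation rules improve the floor, but their guarantees still require smoothness, and they lose the speedup in $N$ when a constant fraction of the clients is malicious.

Both *(i)* and *(ii)* come from aggregating local momenta. The error of a robust rule scales with the spread of its honest inputs, and this spread contains the noise of individual clients. Without smoothness, the error can also correlate with jumps of the gradient. We therefore ask: *Can an arbitrary robust rule be run at the attack-free rate, even when the loss is not smooth?*

**Contributions** We show that it can, to leading order. Our scheme, Forecast-then-Aggregate (`FtA`), applies the rule to server-side forecasts of the clients' next gradients. Each client still sends one stochastic gradient per round.

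- For nonsmooth non-convex losses, we prove convergence to the rule's error floor with the attack-free leading term (Theorem 3.2). To our knowledge, this is the first dimension-free finite-time guarantee of Goldstein stationarity in Byzantine-robust learning.
- Under the assumptions of (1), we obtain the leading term $\sqrt{L\Delta\sigma^2/(NT)}$ for every resilient rule and every $f<N/2$ (Theorem 3.3). The best previous term under bounded variance was $\sqrt{L\Delta\sigma^2(1+f)/(NT)}$.
- For every scatter score, the floor in (1) becomes $32\zeta^2$. If the scatter score only selects $f$ further clients to discard, the floor has the optimal order $(f/N)^2\zeta^2$ (Corollary 3.4).

## 2 System Model and Related Work

We first fix the setting and then compare with earlier guarantees.

### 2.1 System Model

**Notation** We write $[N]=\{1,\dots,N\}$. The Euclidean norm is $\|\cdot\|$, and $\Pi_R$ is the projection onto the ball of radius $R$ around the origin. For vectors $v_1,\dots,v_N$ and $\mathcal S\subseteq[N]$, the mean over $\mathcal S$ is $v_{\mathcal S}$.

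**Learning Objective** An unknown set $\mathcal H\subseteq[N]$ of clients is honest. Client $k\in\mathcal H$ has a loss $\mathcal L_k:\mathbb R^d\to\mathbb R$, and the objective is $\mathcal L_{\mathcal H}=|\mathcal H|^{-1}\sum_{k\in\mathcal H}\mathcal L_k$. The initial model $\theta_0$ satisfies $\mathcal L_{\mathcal H}(\theta_0)-\inf\mathcal L_{\mathcal H}\le\Delta$. In round $t$, the server broadcasts a model $\theta_t$, and every honest client returns a stochastic gradient at $\theta_t$.

Without smoothness, points with a small gradient cannot in general be found in finite time (Zhang et al., 2020). The standard substitute is the Goldstein measure (Goldstein, 1977),

$$
G_\rho(\theta)\triangleq\operatorname{dist}\Big(0,\ \operatorname{conv}\{\nabla\mathcal L_{\mathcal H}(\theta'):\|\theta'-\theta\|\le\rho\}\Big).
$$

**Threat Model** The set $\mathcal H$ is fixed and $|\mathcal H|\ge N-f$, where $0<f<N/2$. The other clients collude and send arbitrary vectors. They know the algorithm, the losses, the whole past, and the honest reports of the current round. They cannot foresee future random draws. The server knows which client sent each report and has no data of its own.

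**Robust Aggregation** A measurable rule $\mathtt{RAgg}$ is *$(f,\lambda)$-resilient* (Farhadkhani et al., 2022) if

$$
\|\mathtt{RAgg}(v_1,\dots,v_N)-v_{\mathcal S}\|\le\lambda\max_{j,k\in\mathcal S}\|v_j-v_k\|
$$

for all inputs and all $\mathcal S$ with $|\mathcal S|\ge N-f$. It is *$(f,\kappa)$-robust* (Allouah et al., 2023) if the square of the left-hand side is at most $\frac{\kappa}{|\mathcal S|}\sum_{k\in\mathcal S}\|v_k-v_{\mathcal S}\|^2$. The original definitions use $|\mathcal S|=N-f$; larger sets follow by averaging over subsets. Since both coefficients may be increased, we assume $\lambda,\kappa\ge1/N$.

### 2.2 Related Work and Motivation

Alistarh et al. (2018) and Allen-Zhu et al. (2021) filter clients using their history. For smooth losses, identical data distributions, and almost surely bounded noise, the effective variance in their rates is $(1/N+f^2/N^2)\sigma^2$, up to logarithms. Under bounded variance alone, the standard approach aggregates local momenta (Karimireddy et al., 2021). Table 1 lists the resulting bounds. Ruan et al. (2026) extend this approach to heterogeneity that grows with the gradient. Shi et al. (2025) prove that the factor $1/N+\kappa$ is unavoidable for methods that apply a worst-case robust rule to linear combinations of each client's own gradients. Our forecasts use the reports of all clients and lie outside that class.

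Table 1: Bounds on the mean squared gradient norm for smooth losses. Every robust rule has $\kappa\ge f/(N-2f)$ (Allouah et al., 2023). Of these methods, only `FtA` also has a nonsmooth guarantee.

| Work | Rule | Floor | Order of the leading decaying term |
|---|---|---|---|
| Ergisi et al. (2026) | any `GatScHA` | $360\zeta^2$ | $(N\Delta+L\sigma^2)/\sqrt T$ |
| Farhadkhani et al. (2022) | $(f,\lambda)$-resilient | assumes $\zeta=0$ | $\sqrt{L\Delta\sigma^2(1/N+\lambda^2N)/T}$ |
| Karimireddy et al. (2022); Allouah et al. (2023); Shi et al. (2025) | $(f,\kappa)$-robust | $\mathcal O(\kappa\zeta^2)$ | $\sqrt{L\Delta\sigma^2(1/N+\kappa)/T}$ |
| `FtA` | any `GatScHA` | $32\zeta^2$ | $\sqrt{L\Delta\sigma^2/(NT)}$ |
| `FtA` | $(f,\lambda)$-resilient | $8\lambda^2\zeta^2$ | $\sqrt{L\Delta\sigma^2/(NT)}$ |
| `FtA` | $(f,\kappa)$-robust | $2\kappa\zeta^2$ | $\sqrt{L\Delta\sigma^2/(NT)}$ |

Without attackers, Goldstein stationarity costs $\mathcal O(\rho^{-1}\varepsilon^{-3})$ stochastic gradients (Cutkosky et al., 2023). Like that work and Zhang et al. (2020), we query a random point of each step. The link between such randomization and momentum is due to Zhang & Cutkosky (2024). With attackers, one could smooth the loss and apply the earlier results of Table 1. The smoothed loss has $L$ of order $\sqrt d/\rho$ (Lin et al., 2022), so this route gives a bound of order $\sqrt d\,\rho^{-1}\varepsilon^{-4}$ rounds.

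Our main tool is defensive forecasting (Vovk et al., 2005), which produces predictions that pass prescribed tests on every data sequence. Farina & Perdomo (2026a,b) handle general tests by solving an expected variational inequality (Zhang et al., 2025) with online gradient ascent (Zinkevich, 2003). Our inner loop is this device. We normalize the tests as in the regression method of Vovk (2001) and Azoury & Warmuth (2001). What is new is the use of forecasts as inputs of a robust rule, the choice of tests, and the resulting analysis.

## 3 Robust Aggregation with Gradient Forecasts

### 3.1 `FtA`: Forecast, then Aggregate

The scheme takes a target accuracy $\varepsilon$, a learning rate $\gamma$, a memory length $K\ge1$, and a large clipping radius $R$. We write $g_{k,t}$ for the report of client $k$ after projection by $\Pi_R$. With $\beta=1-1/K$, the server keeps the momenta

$$
m_{k,t}=\beta m_{k,t-1}+(1-\beta)g_{k,t},\qquad m_{k,0}=0 .
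$$

A *forecast* is a tuple $p=(p_1,\dots,p_N)$ with $\|p_j\|\le R$, where $p_j$ predicts the next report of client $j$. Set

$$
F(p)\triangleq\Pi_R(\mathtt{RAgg}(p)),\qquad \psi(v)\triangleq v-\Pi_{2\zeta}(v).
$$

The server makes the forecast error of client $j$ nearly uncorrelated with $2N+1$ test vectors $h_{j,a}(p)$, which have weights $\pi_a$. In round $t$, these are:

- the *step test* $F(p)$, with weight $1$;
- the *gather tests* $\psi(p_j-p_k)$ for $k\in[N]$, each with weight $1/N$;
- the *momentum tests* $m_{k,t-1}$ for $k\in[N]$, each with weight $1/N$.

The gather tests keep honest forecasts about as close to each other as noise-free gradients. The step test converts predicted descent into actual descent. The momentum tests make the mean honest forecast account for all the signal in the mean honest momentum. The server cannot compute that momentum, but it is an average of the tests. This is the source of the speedup in $N$.

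For each test, the server stores the accumulated correlation $Z_{j,a}$ and the accumulated energy $V_{j,a}$. It searches for forecasts along the field

$$
S_j(p)\triangleq\sum_a\pi_a\,\frac{Z_{j,a}\,h_{j,a}(p)-\|h_{j,a}(p)\|^2\,p_j}{V_{j,a}+\|h_{j,a}(p)\|^2}.
$$

**Algorithm 1** The `FtA` Framework

Set $x_0=\theta_0$, $Z_{j,a}=0$, $V_{j,a}=\varepsilon^2$, $J=\lceil144\,T^3R^4/\varepsilon^4\rceil$, and $\eta=1/(6\sqrt{TJ})$. For $t=1,\dots,T$:

1. *Forecast.* Start from $p^1=0$. For $i\in[J]$ and all $j$, set $p_j^{i+1}=\Pi_R\big(p_j^i+\eta S_j(p^i)\big)$.
2. *Aggregate.* Set $\hat m_t=\frac1J\sum_{i=1}^JF(p^i)$ and $x_t=x_{t-1}-\gamma\hat m_t$.
3. *Query.* Draw $U_t$ uniformly from $[0,1]$ and broadcast $\theta_t=x_{t-1}-\gamma U_t\hat m_t$. Clip the reports and update the momenta.
4. *Score.* Using the same tests as in step 1, update
$$
Z_{j,a}\leftarrow Z_{j,a}+\frac1J\sum_{i=1}^J\langle h_{j,a}(p^i),g_{j,t}-p_j^i\rangle,\qquad V_{j,a}\leftarrow V_{j,a}+\frac1J\sum_{i=1}^J\|h_{j,a}(p^i)\|^2 .
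$$
5. *Safeguard.* If $L\|x_t-\theta_0\|>R/8$, stop and set all later models to $\theta_0$.

Here $L$ is the constant of assumption (A1′) below. The safeguard allows us to treat unbounded gradients, and it never triggers when $L=0$.

**Instantiating `FtA`** A `GatScHA` scheme computes, for each input, the distance to its $(N-f-1)$-st nearest other input. It retains a set $\mathcal G$ of $N-f$ inputs with the smallest such distances. It then outputs a convex combination of them, with weights $w_k$ that depend on the scatter score. We say that the scheme has *scatter budget* $s$ if, on every input,

$$
\frac12\sum_{k\in\mathcal G}\Big|w_k-\frac1{N-f}\Big|\le s .
$$

Every scheme has budget $1$. Any scatter score can also be used with budget $f/(N-f)$: discard the $f$ retained inputs with the lowest scatter scores and average the others. By induction, clients with identical report histories receive identical forecasts. Exact copies therefore remain visible to the scatter score.

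**Complexity** A round costs each client one stochastic gradient and one message. The server makes $J$ calls to $\mathtt{RAgg}$ and $\mathcal O(JN^2d)$ further operations. This is polynomial in $N$, $d$, $T$, and $R/\varepsilon$.

### 3.2 Theoretical Guarantees

All proofs are in Appendix A. We make the following assumptions.

- **(A1′)** The honest losses are continuously differentiable, and there are $L,M\ge0$ such that $\|\nabla\mathcal L_{\mathcal H}(\theta)-\nabla\mathcal L_{\mathcal H}(\theta')\|\le L\|\theta-\theta'\|+M$ for all $\theta,\theta'$.
- **(A2)** $\|\nabla\mathcal L_k(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\|\le\zeta$ for all $k\in\mathcal H$ and all $\theta$.
- **(A3)** Given the past and $\theta_t$, the honest stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.

Assumptions (A2) and (A3) are those of Ergisi et al. (2026). Their smoothness assumption implies (A1′) with $M=0$. A $G$-Lipschitz objective satisfies the inequality in (A1′) with $L=0$ and $M=2G$, however abruptly its gradient changes. Differentiability is only a convenience (Remark A.4).

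For an $(f,\lambda)$-resilient rule, define

$$
r\triangleq2\lambda\zeta,\qquad \bar r\triangleq r+\varepsilon,\qquad A\triangleq(1+\lambda)N,\qquad \Gamma\triangleq\bar r+\sigma+\zeta+M+\sqrt{L\Delta}.
$$

The floor $r$ is the error that resilience guarantees on exact gradients. We always take $R=16T\Gamma^2/\varepsilon$ and write

$$
\Lambda\triangleq\log(1+4R^2T/\varepsilon^2)=\mathcal O\big(\log(2T\Gamma/\varepsilon)\big).
$$

In the theorems, $c\in(0,1/4]$ is a sufficiently small absolute constant.

**Lemma 3.1** (Resilience of `GatScHA`)**.** *Every `GatScHA` scheme with scatter budget $s$ is $(f,\lambda)$-resilient with $\lambda=2\min\{1,\ s+\frac f{N-f}\}$.*

**Theorem 3.2** (Convergence without smoothness)**.** *Assume (A1′), (A2), and (A3), and let $\mathtt{RAgg}$ be $(f,\lambda)$-resilient with $0<f<N/2$. Let $\varepsilon,\rho>0$ satisfy $L\rho\le\varepsilon$ and $\rho\bar r\le\Delta$. Run `FtA` with*

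$$
K=1+\frac{\sigma^2/N+M^2}{c\,\varepsilon\bar r},\qquad \gamma=\min\left\{\frac{c\rho\varepsilon}{K\bar r^2},\ \frac{c^2\rho\varepsilon}{A^2\Lambda\,\bar r(\bar r+M)}\right\}.
$$

*Then $\frac1T\sum_{t=1}^T\mathbb E\,G_\rho(\theta_t)\le r+\varepsilon$ under every attack, provided that*

$$
T\ge\frac1{c^3}\left[\frac{\Delta\,(\sigma^2/N+M^2)}{\rho\,\varepsilon^3}+A^2\Lambda\left(\frac{\Delta(\bar r+M)}{\rho\,\varepsilon^2}+\frac{\Gamma^2}{\varepsilon^2}\right)\right].
$$

The condition $L\rho\le\varepsilon$ is void for Lipschitz losses, and a guarantee for one radius holds for all larger radii. The condition $\rho\bar r\le\Delta$ excludes only a trivial case. Indeed, a step of length $\rho$ against the shortest vector of the convex hull lowers the loss by at least $\rho G_\rho(\theta_0)$, so $G_\rho(\theta_0)\le\Delta/\rho$.

For smooth losses, the same scheme controls the quantity in (1).

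**Theorem 3.3** (Convergence with smoothness)**.** *Assume (A1′) with $M=0<L$, (A2), and (A3), and let $\mathtt{RAgg}$ be $(f,\lambda)$-resilient with $0<f<N/2$. For $\varepsilon>0$, run `FtA` with*

$$
K=1+\frac{\sigma^2}{cN\varepsilon^2},\qquad\gamma=\min\left\{\frac{c\,\varepsilon}{LK\bar r},\ \frac{c^2\varepsilon^2}{LA^2\Lambda\,\bar r^2}\right\}.
$$

*Then $\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L_{\mathcal H}(\theta_t)\|^2\le(r+\varepsilon)^2$ under every attack, provided that*

$$
T\ge\frac1{c^3}\left[\frac{L\Delta\sigma^2}{N\varepsilon^4}+A^2\Lambda\left(\frac{L\Delta\,\bar r}{\varepsilon^3}+\frac{\Gamma^2}{\varepsilon^2}\right)\right].
$$

In both theorems, the first term does not involve $f$, $\lambda$, $\zeta$, or $d$. The other terms are smaller by at least one power of $\varepsilon$, up to the logarithm.

The first terms match known lower bounds, which hold already for $\zeta=0$ and without attackers. In high dimension and for small $\varepsilon$, every algorithm needs $\Omega(L\Delta\sigma^2/\varepsilon^4)$ stochastic gradients to reach expected gradient norm $\varepsilon$ (Arjevani et al., 2023), and a round supplies only $N$ of them. Smooth losses satisfy $\|\nabla\mathcal L_{\mathcal H}\|\le G_\rho+L\rho$. Taking $L=\varepsilon/\rho$ therefore shows that the term $\Delta\sigma^2/(N\rho\varepsilon^3)$ is necessary too. The term $\Delta M^2/(\rho\varepsilon^3)$ matches the bound $\Omega(\Delta G^2/(\rho\varepsilon^3))$ of Kornowski (2026) for zero-respecting methods with exact gradients of $G$-Lipschitz losses.

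We now state the consequence for `GatScHA` in the form of (1).

**Corollary 3.4** (Arbitrary scatter scores)**.** *For every `GatScHA` scheme with scatter budget $s$, Theorems 3.2 and 3.3 hold with $r=4\zeta\min\{1,s+\frac f{N-f}\}$ and $A\le3N$. There is an absolute constant $C$ such that, under the assumptions of Theorem 3.3 and for $T\ge CN^2\log(2T)$, a suitable choice of $\varepsilon$ gives*

$$
\begin{aligned}
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L_{\mathcal H}(\theta_t)\|^2\le{}&32\min\Big\{1,\ s+\frac f{N-f}\Big\}^2\zeta^2+C\sqrt{\frac{L\Delta\sigma^2}{NT}}\\
&+C\,\frac{N^2(L\Delta+\sigma^2+\zeta^2)\log(2T)}{T}.
\end{aligned}
$$

With budget $f/(N-f)$, the floor is $r\le8f\zeta/(N-f)$. This is optimal up to a constant factor. The argument is the standard indistinguishability construction (Karimireddy et al., 2022; see Peng et al., 2024, for uniformly bounded heterogeneity), which we adapt to $G_\rho$.

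**Proposition 3.5** (Necessity of the floor)**.** *Let $\zeta,\Delta>0$, $r_0=f\zeta/(N-f)$, and $0\le\rho\le\Delta/r_0$. For every algorithm and every $T$, there is a noise-free instance satisfying (A2) on which $\frac1T\sum_t\mathbb E\,G_\rho(\theta_t)\ge r_0/2$. The instance satisfies (A1′) both with $(L,M)=(r_0^2/(2\Delta),0)$ and with $(L,M)=(0,2r_0)$.*

The improvement over Allouah et al. (2023) and Shi et al. (2025) also holds under their weaker heterogeneity assumption.

**Corollary 3.6** (Mean-square heterogeneity)**.** *Replace (A2) by $|\mathcal H|^{-1}\sum_{k\in\mathcal H}\|\nabla\mathcal L_k(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\|^2\le\zeta^2$. Let $\mathtt{RAgg}$ be $(f,\kappa)$-robust, and use $\psi(v)=v$. Then Theorems 3.2 and 3.3 hold with $r=\sqrt\kappa\,\zeta$ and $A=(1+\sqrt\kappa)N$, and with the summand $\zeta$ of $\Gamma$ replaced by $\sqrt N\zeta$.*

## 4 Limitations and Discussion

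Our results concern the number of rounds and samples, and we report no experiments. The inner loop has polynomial length, but our choice of $J$ is far too large for practice. The tuning uses upper bounds on $L$, $M$, $\Delta$, $\sigma$, and $\zeta$, whereas the tuning behind (1) needs only $L$, $N$, $f$, and $T$. Like smoothness, (A1′) is a global assumption.

The lower-order terms carry a factor $N^2$, so the attack-free rate appears only for large $T$. We do not claim that these terms, or the numerical constant in the floor, are optimal.

`FtA` leaves the aggregation rule untouched but changes its inputs. Our bounds therefore do not apply to `GatScHA` run directly on local momenta. Corollary 3.4 shows that a scatter score is compatible with a floor and a leading rate of optimal order. It does not show that a scatter score improves the worst case.

## 5 Conclusion

Aggregating forecasts separates the two costs of Byzantine-robust learning. The floor is determined by the rule's error on exact gradients, and the leading term of the rate is that of attack-free training. This holds for every resilient rule, including every gather-and-scatter rule, and it does not require smoothness. Finding a cheaper forecaster and the optimal lower-order terms remains open.

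## References

Alistarh, D., Allen-Zhu, Z., and Li, J. Byzantine stochastic gradient descent. In *NeurIPS*, 2018.

Allen-Zhu, Z., Ebrahimian, F., Li, J., and Alistarh, D. Byzantine-resilient non-convex stochastic gradient descent. In *ICLR*, 2021.

Allouah, Y., Farhadkhani, S., Guerraoui, R., Gupta, N., Pinot, R., and Stephan, J. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. In *AISTATS*, 2023.

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

Azoury, K. S. and Warmuth, M. K. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43, 2001.

Blanchard, P., El Mhamdi, E. M., Guerraoui, R., and Stainer, J. Machine learning with adversaries: Byzantine tolerant gradient descent. In *NeurIPS*, 2017.

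Cutkosky, A., Mehta, H., and Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *ICML*, 2023.

Ergisi, S., Massny, L., and Bitar, R. Breaking BAD: Heterogeneous Byzantine-robust federated learning via gather and scatter scores. In *NeurIPS*, 2026.

Farhadkhani, S., Guerraoui, R., Gupta, N., Pinot, R., and Stephan, J. Byzantine machine learning made easy by resilient averaging of momentums. In *ICML*, 2022.

Farina, G. and Perdomo, J. C. Defensive generation. arXiv:2602.21390, 2026a.

Farina, G. and Perdomo, J. C. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592, 2026b.

Goldstein, A. A. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 13, 1977.

Karimireddy, S. P., He, L., and Jaggi, M. Learning from history for Byzantine robust optimization. In *ICML*, 2021.

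Karimireddy, S. P., He, L., and Jaggi, M. Byzantine-robust learning on heterogeneous datasets via bucketing. In *ICLR*, 2022.

Kornowski, G. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

Lin, T., Zheng, Z., and Jordan, M. I. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. In *NeurIPS*, 2022.

Peng, J., Li, W., and Ling, Q. Mean aggregator is more robust than robust aggregators under label poisoning attacks. In *IJCAI*, 2024.

Ruan, B., Wang, X., and Liu, Y.-F. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179, 2026.

Shi, Q., Peng, J., Yuan, K., Wang, X., and Ling, Q. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.

Vovk, V. Competitive on-line statistics. *International Statistical Review*, 69, 2001.

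Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. In *AISTATS*, 2005.

Zhang, B. H., Anagnostides, I., Tewolde, E., Berker, R. E., Farina, G., Conitzer, V., and Sandholm, T. Expected variational inequalities. In *ICML*, 2025.

Zhang, J., Lin, H., Jegelka, S., Sra, S., and Jadbabaie, A. Complexity of finding stationary points of nonconvex nonsmooth functions. In *ICML*, 2020.

Zhang, Q. and Cutkosky, A. Random scaling and momentum for non-smooth non-convex optimization. In *ICML*, 2024.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A Proofs

The symbols $\lesssim$ and $\mathcal O(\cdot)$ hide absolute constants that do not depend on $c$. For Theorem 3.3, put $\rho=\varepsilon/L$. Direct substitution shows that the parameters of both theorems satisfy $L\rho\le\varepsilon$ and

$$
\begin{gathered}
\max\Big\{1,\frac{\sigma^2/N+M^2}{c\,\varepsilon\bar r}\Big\}\le K\le T,\qquad
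\gamma\le\min\Big\{\frac{c\rho}{K\bar r},\ \frac{c^2\rho\varepsilon}{A^2\Lambda\bar r(\bar r+M)}\Big\},\\
T\ge\max\Big\{\frac{\Delta}{c\gamma\varepsilon\bar r},\ \frac{A^2\Lambda\Gamma^2}{c^2\varepsilon^2}\Big\}.
\end{gathered}\tag{2}
$$

In particular, $L\gamma\le LK\gamma\le c\varepsilon/\bar r\le1/4$.

Let $\tau\le T$ be the last executed round. The event $\{\tau\ge t\}$ is determined before round $t$. Let $\mathcal F_t$ contain everything up to and including the broadcast of $\theta_t$. The forecasts and tests of round $t$ are $\mathcal F_t$-measurable. We write

$$
y_{j,t}=\nabla\mathcal L_j(\theta_t),\qquad \mu_{j,t}=m_{j,t-1},\qquad \delta_t=\|\theta_t-\theta_{t-1}\|.
$$

For $y$, $g$, $m$, and $\mu$, and for the variables $\xi$ and $b$ defined below, omitting the client index means averaging over $\mathcal H$.

For random sequences indexed by the round $t$ and the inner index $i$, define

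$$
\langle v,v'\rangle_T\triangleq\frac1T\,\mathbb E\sum_{t=1}^{\tau}\frac1J\sum_{i=1}^J\langle v_t^i,v_t'^{\,i}\rangle,\qquad\|v\|_T^2\triangleq\langle v,v\rangle_T .
$$

A sequence without an inner index is constant in $i$. Inside these brackets, $F$ and $h_{j,a}$ stand for their values at the forecasts. All sequences below are bounded, so all expectations exist.

**Proposition A.1** (Initial gradient)**.** *It holds that $\|y_0\|\le M+\sqrt{2L\Delta}$.*

*Proof.* By (A1′), moving a distance $z\ge0$ from $\theta_0$ against $y_0$ lowers the loss by at least $(\|y_0\|-M)z-Lz^2/2$. This quantity is at most $\Delta$ for every $z$. Maximizing over $z$ gives the claim, also when $L=0$. ∎

**Proposition A.2** (Clipped reports)**.** *For $j\in\mathcal H$ and $t\le\tau$, we have $g_{j,t}=y_{j,t}+\xi_{j,t}+b_{j,t}$ with $\|b_{j,t}\|\le\varepsilon/T$. Given $\mathcal F_t$, the $\xi_{j,t}$ are independent and centered, with variance at most $\sigma^2$. Moreover, $\mathbb E[\|g_{j,t}\|^2\mid\mathcal F_t]\le\|y_{j,t}\|^2+\sigma^2$.*

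*Proof.* The safeguard has not triggered before round $t$, and $\|\hat m_t\|\le R$. Hence $L\|\theta_t-\theta_0\|\le R/8+L\gamma R\le3R/8$. By Proposition A.1 and $R\ge16\Gamma$,

$$
\|y_{j,t}\|\le\|y_0\|+M+\zeta+3R/8\le2\Gamma+3R/8\le R/2 .
$$

If the unclipped report has noise $n$, clipping moves it by at most $(\|n\|-R/2)_+\le\|n\|^2/(2R)$. Thus $b_{j,t}\triangleq\mathbb E[g_{j,t}\mid\mathcal F_t]-y_{j,t}$ has norm at most $\sigma^2/(2R)\le\varepsilon/T$. The remaining claims hold because $\Pi_R$ is $1$-Lipschitz and does not increase norms. ∎

We set $\xi_{j,t}=0$ for $t>\tau$. Define the averaging operator

$$
(\Phi v)_t\triangleq(1-\beta)\sum_{l=1}^{t-1}\beta^{t-1-l}v_l ,
$$

so that $\mu_j=\Phi g_j$. Young's convolution inequality, applied on each sample path, gives $\|\Phi v\|_T\le\|v\|_T$. The noise terms are orthogonal across rounds and clients, and $|\mathcal H|\ge N/2$. Therefore,

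$$
\|\xi\|_T^2\le\frac{2\sigma^2}N,\qquad\|\Phi\xi_j\|_T^2\le\frac{\sigma^2}K,\qquad\|\Phi\xi\|_T^2\le\frac{2\sigma^2}{NK}. \tag{3}
$$

**Proposition A.3** (Variation of the gradient)**.** *It holds that*

$$
\|y-\Phi y\|_T\le2M+\sqrt{2L\Delta K/T}+LK\|\delta\|_T, \tag{4}
$$

$$
\mathbb E\max_{t\le\tau}\|y_t\|^2\le4\Gamma^2+2LT\,(\|y\|_T+M)\,\|\delta\|_T. \tag{5}
$$

*Proof.* Fix $t$. Let $\alpha_0=\beta^{t-1}$ and $\alpha_l=(1-\beta)\beta^{t-1-l}$ for $1\le l<t$. Then $\sum_{l<n}\alpha_l=\beta^{t-n}$ for $1\le n\le t$, and

$$
y_t-(\Phi y)_t=\beta^{t-1}y_0+\sum_{l=0}^{t-1}\alpha_l(y_t-y_l).
$$

By (A1′), the norm of this vector is at most $\beta^{t-1}\|y_0\|+M+L\sum_{n=1}^t\beta^{t-n}\delta_n$. In the norm $\|\cdot\|_T$, the three terms contribute at most $\|y_0\|\sqrt{K/T}$, $M$, and $LK\|\delta\|_T$. Proposition A.1 and $K\le T$ give (4).

For (5), define $\varphi(\theta)=\sup_{\theta'}\{\|\nabla\mathcal L_{\mathcal H}(\theta')\|-L\|\theta-\theta'\|\}$. This function is $L$-Lipschitz, and $\|y_t\|\le\varphi(\theta_t)\le\|y_t\|+M$. Consequently,

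$$
\varphi(\theta_t)^2-\varphi(\theta_{t-1})^2\le2\varphi(\theta_t)\big(\varphi(\theta_t)-\varphi(\theta_{t-1})\big)\le2L(\|y_t\|+M)\,\delta_t .
$$

Sum over $t$, use $\varphi(\theta_0)\le2\Gamma$, and apply the Cauchy–Schwarz inequality. ∎

*Remark A.4* (Non-differentiable losses). Suppose the honest losses are only locally Lipschitz, and the other requirements of (A1′), (A2), and (A3) hold outside a null set of models. Following Cutkosky et al. (2023), let each honest client add an independent uniform perturbation from a ball of radius $\rho'$ to the broadcast model. The ball-averaged losses are continuously differentiable and satisfy (A1′) and (A2) with the same constants. They satisfy (A3) with variance $\sigma^2+(M+2L\rho'+\zeta)^2$. Their gradients are averages of original gradients within distance $\rho'$. With this variance, Theorem 3.2 thus gives Goldstein stationarity of radius $\rho+\rho'$ for the original loss. The change in $\Delta$ vanishes as $\rho'\to0$.

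### A.1 Proof of Lemma 3.1

Fix $\mathcal S$ with $|\mathcal S|\ge N-f$, and let $D$ be the diameter of its inputs. Let $\varrho_k$ be the distance from $v_k$ to its $(N-f-1)$-st nearest other input. Every $k\in\mathcal S$ has $\varrho_k\le D$. Since $\mathcal G$ collects the $N-f$ smallest values, every $k\in\mathcal G$ has $\varrho_k\le D$ as well.

For $k\in\mathcal G\cup\mathcal S$, the ball of radius $D$ around $v_k$ thus contains at least $N-f>N/2$ inputs. Any two such balls share an input, so the inputs indexed by $\mathcal G\cup\mathcal S$ have diameter at most $2D$. Hence the means of two distributions on $\mathcal G\cup\mathcal S$ differ by at most $2D$ times their total variation distance.

The weights $w$ are within distance $s$ of the uniform distribution on $\mathcal G$. That distribution is at distance $|\mathcal S\setminus\mathcal G|/|\mathcal S|\le f/(N-f)$ from the uniform distribution on $\mathcal S$. Total variation distance never exceeds $1$, and the claim follows. ∎

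### A.2 The Forecasts Pass Their Tests

The forecasting error is measured by

$$
\chi^2\triangleq\frac1T\Big[\varepsilon^2+3\Lambda\Big(\sigma^2+2\zeta^2+2\,\mathbb E\max_{t\le\tau}\|y_t\|^2\Big)\Big]. \tag{6}
$$

Note that $\|b_{j,t}\|\le\varepsilon/\sqrt T\le\chi$. Lemma A.8 will show that $\chi$ is small.

**Lemma A.5** (Calibration)**.** *Let $j\in\mathcal H$, and let $\nu$ be a probability vector on the tests with $\nu_a\le2\pi_a$. For both $z=g_j$ and $z=y_j$,*

$$
\sum_a\nu_a\big|\langle h_{j,a},z-p_j\rangle_T\big|\le3\chi(\chi+\bar h),\qquad\text{where }\ \bar h^2=\sum_a\nu_a\|h_{j,a}\|_T^2 .
$$

We apply the lemma to the step test alone, and to the uniform distribution on the gather tests or on the momentum tests with $k\in\mathcal H$. The latter choices are admissible because $1/|\mathcal H|\le2/N$.

*Proof.* We drop the index $j$ from $Z$, $V$, $h$, and $S$. Fix a round $t\le\tau$ and consider the values of $Z_a$ and $V_a$ at its start.

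**The inner loop.** All forecast errors have norm at most $2R$, so $|Z_a|\le2R\sqrt{TV_a}$ by Cauchy–Schwarz. Also $\|h_a\|/(V_a+\|h_a\|^2)\le1/(2\sqrt{V_a})$ and $\sum_a\pi_a=3$. Hence $\|S(p)\|\le3(R\sqrt T+R)\le6R\sqrt T$. For every $v$ with $\|v\|\le R$,

$$
\|p_j^{i+1}-v\|^2\le\|p_j^i-v\|^2-2\eta\langle S(p^i),v-p_j^i\rangle+36\eta^2R^2T .
$$

Summing over $i$ gives

$$
\frac1J\sum_{i=1}^J\langle S(p^i),v-p_j^i\rangle\le\frac{R^2}{2\eta J}+18\eta R^2T=6R^2\sqrt{T/J}\le\frac{\varepsilon^2}{2T}. \tag{7}
$$

This holds for all such $v$ at once, so we may take $v=g_{j,t}$. No continuity of the tests is needed.

**The potential.** Let $P=\sum_a\pi_aZ_a^2/V_a$, and let $P_t$ be its value after round $t$. Put $e_a^i=\langle h_a(p^i),g_{j,t}-p_j^i\rangle$ and $q_a^i=\|h_a(p^i)\|^2$. The map $(Z,V)\mapsto Z^2/V$ is jointly convex, so

$$
P_t\le\frac1J\sum_{i,a}\pi_a\frac{(Z_a+e_a^i)^2}{V_a+q_a^i}\le P_{t-1}+\frac1J\sum_{i,a}\pi_a\frac{2Z_ae_a^i+q_a^i\|g_{j,t}-p_j^i\|^2}{V_a+q_a^i}.
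$$

Substitute $\|g_{j,t}-p_j^i\|^2\le\|g_{j,t}\|^2-2\langle p_j^i,g_{j,t}-p_j^i\rangle$. The terms that are linear in $g_{j,t}-p_j^i$ add up to twice the left-hand side of (7). Therefore,

$$
P_t-P_{t-1}\le\frac{\varepsilon^2}T+\ell_t\|g_{j,t}\|^2,\qquad\ell_t\triangleq\frac1J\sum_{i,a}\pi_a\frac{q_a^i}{V_a+q_a^i}.
$$

Let $\bar q_a$ be the mean of $q_a^i$ over $i$. By concavity,

$$
\ell_t\le\sum_a\pi_a\frac{\bar q_a}{V_a+\bar q_a}\le\sum_a\pi_a\log\frac{V_a+\bar q_a}{V_a}.
$$

Every test has norm at most $2R$, including those that involve malicious clients. The logarithms telescope, so $\sum_{t\le\tau}\ell_t\le3\Lambda$ on every sample path. Since $\ell_t$ is $\mathcal F_t$-measurable, Proposition A.2 and (A2) give

$$
\mathbb EP_\tau\le\varepsilon^2+\mathbb E\sum_{t\le\tau}\ell_t\big(\sigma^2+2\zeta^2+2\|y_t\|^2\big)\le T\chi^2 .
$$

**Conclusion.** The final values satisfy $\mathbb EZ_a/T=\langle h_a,g_j-p_j\rangle_T$ and $\mathbb EV_a/T\le\chi^2+\|h_a\|_T^2$. By Cauchy–Schwarz,

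$$
\sum_a\nu_a\frac{|\mathbb EZ_a|}T\le\Big(\frac{2\,\mathbb EP_\tau}T\Big)^{1/2}\Big(\sum_a\nu_a\frac{\mathbb EV_a}T\Big)^{1/2}\le\sqrt2\,\chi(\chi+\bar h).
$$

This proves the case $z=g_j$. The case $z=y_j$ follows because $\langle h_a,\xi_j\rangle_T=0$ and $|\langle h_a,b_j\rangle_T|\le\chi\|h_a\|_T$. ∎

### A.3 From the Tests to a Small Honest Momentum

Define $X\triangleq\sqrt{r^2+2\Delta/(\gamma T)}+5A\chi$.

**Lemma A.6** (Gather and step tests)**.** *It holds that $\|F\|_T\le X$, $\|p_{\mathcal H}\|_T+3\chi\le X$, and $\|\delta\|_T\le2\gamma X$.*

*Proof.* **Bounding the aggregation error.** Let $\psi_{jk}=\psi(p_j-p_k)$ and $Q^2=|\mathcal H|^{-2}\sum_{j,k\in\mathcal H}\|\psi_{jk}\|_T^2$. The projection inequality gives $\langle\psi(v),v-v'\rangle\ge\|\psi(v)\|^2$ whenever $\|v'\|\le2\zeta$. By (A2), we may take $v'=y_j-y_k$. Using $\psi_{kj}=-\psi_{jk}$, Lemma A.5, and Jensen's inequality, we obtain

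$$
Q^2\le\frac2{|\mathcal H|^2}\sum_{j,k\in\mathcal H}\langle\psi_{jk},p_j-y_j\rangle_T\le6\chi(\chi+Q).
$$

Hence $Q\le7\chi$. The honest forecasts have diameter at most $2\zeta+\max_{j,k\in\mathcal H}\|\psi_{jk}\|$, and the square of this maximum is at most $\frac12\sum_{j,k\in\mathcal H}\|\psi_{jk}\|^2$. Since $\|p_{\mathcal H}\|\le R$, the projection in $F$ does not increase the distance to $p_{\mathcal H}$. Resilience now gives

$$
\|F-p_{\mathcal H}\|_T\le r+\lambda NQ/\sqrt2\le r+5\lambda N\chi . \tag{8}
$$

**Bounding the forecasts.** The point $\theta_t$ is uniform on the segment from $x_{t-1}$ to $x_t$. By the fundamental theorem of calculus,

$$
\mathcal L_{\mathcal H}(x_{t-1})-\mathcal L_{\mathcal H}(x_t)=\gamma\,\mathbb E_{U_t}\langle y_t,\hat m_t\rangle .
$$

Summing over $t\le\tau$ and taking expectations yields $\langle F,y\rangle_T\le\Delta/(\gamma T)$. Lemma A.5 for the step test, averaged over $j\in\mathcal H$, then gives

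$$
\langle F,p_{\mathcal H}\rangle_T\le\frac\Delta{\gamma T}+3\chi(\chi+\|F\|_T).
$$

Insert this bound and (8) into the identity $\|F\|_T^2+\|p_{\mathcal H}\|_T^2=\|F-p_{\mathcal H}\|_T^2+2\langle F,p_{\mathcal H}\rangle_T$. We get

$$
(\|F\|_T-3\chi)^2+\|p_{\mathcal H}\|_T^2\le(r+5\lambda N\chi)^2+\frac{2\Delta}{\gamma T}+15\chi^2\le(X-3\chi)^2,
$$

where the last step uses $5N\ge3+\sqrt{15}$. This proves the first two claims. The third follows from $\delta_t\le\gamma(\|\hat m_t\|+\|\hat m_{t-1}\|)$, with $\hat m_0=0$, and from $\|\hat m\|_T\le\|F\|_T$. ∎

**Lemma A.7** (Momentum tests)**.** *Let $Y^2\triangleq\|\mu\|_T^2+\frac KT\mathbb E\|m_\tau\|^2$. Then*

$$
Y^2\le X^2+6\chi\Big(2\chi+\zeta+\frac\sigma{\sqrt K}\Big)+\frac{\|g-\mu\|_T^2}K .
$$

*Proof.* The honest mean momentum satisfies $m_t=\mu_t+(g_t-\mu_t)/K$. Squaring and summing over $t\le\tau$ gives

$$
\frac KT\,\mathbb E\|m_\tau\|^2+2\|\mu\|_T^2=2\langle\mu,g\rangle_T+\frac{\|g-\mu\|_T^2}K . \tag{9}
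$$

Let $\bar h^2=|\mathcal H|^{-1}\sum_{k\in\mathcal H}\|\mu_k\|_T^2$. A mean minimizes the mean squared distance, so

$$
\bar h^2\le\|\mu\|_T^2+\frac1{|\mathcal H|}\sum_{k\in\mathcal H}\|\mu_k-\Phi y\|_T^2 .
$$

We have $\mu_k-\Phi y=\Phi(y_k-y)+\Phi\xi_k+\Phi b_k$. By (A2) and (3), $\bar h\le\|\mu\|_T+\zeta+\sigma/\sqrt K+\chi$. Lemmas A.5 and A.6 imply

$$
\begin{aligned}
\langle\mu,g\rangle_T&=\langle\mu,p_{\mathcal H}\rangle_T+\frac1{|\mathcal H|^2}\sum_{j,k\in\mathcal H}\langle\mu_k,g_j-p_j\rangle_T\\
&\le\|\mu\|_T\|p_{\mathcal H}\|_T+3\chi(\chi+\bar h)\le\|\mu\|_TX+3\chi\Big(2\chi+\zeta+\frac\sigma{\sqrt K}\Big).
\end{aligned}
$$

Substitute this into (9) and use $2\|\mu\|_TX\le\|\mu\|_T^2+X^2$. ∎

These bounds depend on $\chi$, which in turn depends on the gradients along the run. The next lemma resolves this dependence.

**Lemma A.8** (Combined estimate)**.** *If (2) holds and $c$ is small enough, then*

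$$
\begin{gathered}
A\chi\lesssim c\varepsilon,\qquad\|\delta\|_T\lesssim\gamma\bar r,\qquad\|y-\Phi y\|_T\le2M+\mathcal O(c\varepsilon),\\
Y\le r+\mathcal O(\sqrt c\,\varepsilon),\qquad\|y_0\|\,\mathbb P(\tau<T)^{1/2}\lesssim c\varepsilon .
\end{gathered}
$$

*Proof.* Put $u=A\chi$, which is finite. By (2), $r^2+2\Delta/(\gamma T)\le r^2+2c\varepsilon\bar r\le\bar r^2$. Hence

$$
X\le\bar r+5u,\qquad X^2\le r^2+\mathcal O(c\varepsilon\bar r+u\bar r+u^2).
$$

Also $LK\gamma\le c\varepsilon/\bar r$ and $L\Delta K/T\le LK\gamma\cdot c\varepsilon\bar r\le c^2\varepsilon^2$. So (4) and Lemma A.6 give

$$
\|y-\Phi y\|_T\le2M+\mathcal O(c\varepsilon+u). \tag{10}
$$

We next bound the other terms of Lemma A.7. We have $g-\mu=(y-\Phi y)+(\xi+b)-\Phi(\xi+b)$. By (3), (10), and the lower bound on $K$,

$$
\frac{\|g-\mu\|_T^2}K\lesssim\frac{M^2+\sigma^2/N}K+c^2\varepsilon^2+u^2\lesssim c\varepsilon\bar r+u^2 .
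$$

Since $\lambda\ge1/N$, we have $\zeta\le Nr$, and so $\chi\zeta\le u\bar r$. Moreover, $\chi\sigma/\sqrt K\le\chi\sqrt{Nc\varepsilon\bar r}\le u\bar r$. Lemma A.7 therefore yields

$$
Y^2\le r^2+\mathcal O(c\varepsilon\bar r+u\bar r+u^2). \tag{11}
$$

From $y=(y-\Phi y)+\mu-\Phi\xi-\Phi b$ and (3), we obtain

$$
\|y\|_T\le\|y-\Phi y\|_T+Y+\sqrt{\frac{2\sigma^2}{NK}}+\chi . \tag{12}
$$

Thus $\|y\|_T\lesssim\bar r+M+u$. Insert this and $\|\delta\|_T\lesssim\gamma(\bar r+u)$ into (5) and (6). By (2) and $L\rho\le\varepsilon$,

$$
u^2\lesssim\frac{A^2\Lambda\Gamma^2}T+A^2\Lambda L\gamma\,\bar r(\bar r+M)\Big(1+\frac u{\bar r}\Big)^2\lesssim c^2\varepsilon^2\Big(1+\frac u{\bar r}\Big)^2 .
$$

Since $\varepsilon\le\bar r$, this gives $u\le C_0c(\varepsilon+u)$ for an absolute constant $C_0$. For $c\le1/(2C_0)$, we conclude that $u\le2C_0c\varepsilon$. In particular, $X\lesssim\bar r$, and the first three claims follow.

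The fourth claim follows from (11), because $r^2+z\varepsilon\bar r\le(r+\sqrt z\,\varepsilon)^2$ for $0\le z\le4$.

Finally, $\mathbb E\|x_\tau-\theta_0\|^2\le\gamma^2T^2X^2$. Markov's inequality gives $\mathbb P(\tau<T)^{1/2}\le8L\gamma TX/R$. With $\|y_0\|\le2\Gamma$ and $R=16T\Gamma^2/\varepsilon$, we get

$$
\|y_0\|\,\mathbb P(\tau<T)^{1/2}\le L\gamma X\varepsilon/\Gamma\lesssim c\varepsilon .\qquad∎
$$

### A.4 Proof of Theorem 3.2

We cut the trajectory into short pieces at random positions. Let $\omega$ be uniform on $[0,1]$ and independent of the run. It is used only in the analysis. A *window* is a maximal interval of $\{1,\dots,\tau\}$ on which

$$
\big\lfloor\omega+(\delta_1+\dots+\delta_t)/\rho\big\rfloor
$$

is constant. The models in a window $\mathcal W$ are within distance $\rho$ of each other, so

$$
\sum_{t\in\mathcal W}G_\rho(\theta_t)\le\Big\|\sum_{t\in\mathcal W}y_t\Big\| .
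$$

For $2\le t\le\tau$, let $I_t$ indicate that a window starts at $t$. Conditionally on the run, $I_t=1$ has probability at most $\delta_t/\rho$.

The momentum recursion reads $g_t=\mu_t+K(m_t-m_{t-1})$. For $\mathcal W=\{t_1,\dots,t_2\}$, it gives

$$
\sum_{t\in\mathcal W}y_t=\sum_{t\in\mathcal W}\mu_t+K(m_{t_2}-m_{t_1-1})-\sum_{t\in\mathcal W}\xi_t-\sum_{t\in\mathcal W}b_t .
$$

Take norms and sum over the windows. Each $t$ with $I_t=1$ contributes the boundary term $K\|m_{t-1}\|=K\|\mu_t\|$ twice. The only other nonzero boundary term is $K\|m_\tau\|$. Taking expectations and using Cauchy–Schwarz, we obtain

$$
\frac1T\,\mathbb E\sum_{t\le\tau}G_\rho(\theta_t)\le Y+\frac{2K\|\delta\|_T}\rho\,Y+\sqrt{\frac KT}\,Y+\frac1T\,\mathbb E\sum_{\mathcal W}\Big\|\sum_{t\in\mathcal W}\xi_t\Big\|+\chi . \tag{13}
$$

**Bounding the boundary terms.** The theorem takes $\gamma\le c\rho\varepsilon/(K\bar r^2)$ and assumes $\Delta\ge\rho\bar r$. By Lemma A.8 and (2),

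$$
\frac{K\|\delta\|_T}\rho\lesssim\frac{c\varepsilon}{\bar r},\qquad T\ge\frac\Delta{c\gamma\varepsilon\bar r}\ge\frac{K\bar r^2}{c^2\varepsilon^2}. \tag{14}
$$

Since $Y\lesssim\bar r$, the second and third terms of (13) are $\mathcal O(c\varepsilon)$.

**Bounding the noise term.** Fix $\omega$. The start of the window containing $t$ is determined by $\theta_0,\dots,\theta_t$. The sum of the earlier noise vectors of that window is therefore $\mathcal F_t$-measurable, while $\xi_t$ is centered given $\mathcal F_t$. All cross terms vanish in expectation, and

$$
\frac1T\,\mathbb E\sum_{\mathcal W}\Big\|\sum_{t\in\mathcal W}\xi_t\Big\|^2=\|\xi\|_T^2\le\frac{2\sigma^2}N\le2c\varepsilon\bar rK .
$$

By (14), the expected number of windows, divided by $T$, is at most

$$
\frac1T+\frac{\|\delta\|_T}\rho\lesssim\frac{c\varepsilon}{K\bar r}.
$$

By Cauchy–Schwarz, the fourth term of (13) is at most the geometric mean of the last two bounds, which is $\mathcal O(c\varepsilon)$.

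The rounds after $\tau$ add at most $\|y_0\|\,\mathbb P(\tau<T)\lesssim c\varepsilon$ to the average. Together with Lemma A.8, this gives

$$
\frac1T\sum_{t=1}^T\mathbb E\,G_\rho(\theta_t)\le r+\mathcal O(\sqrt c\,\varepsilon)\le r+\varepsilon
$$

for small enough $c$. ∎

### A.5 Proof of Theorem 3.3

Here $M=0$ and $\sigma^2/(NK)\le c\varepsilon^2$. By (12) and Lemma A.8, $\|y\|_T\le r+\mathcal O(\sqrt c\,\varepsilon)$. Including the rounds after $\tau$,

$$
\Big(\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L_{\mathcal H}(\theta_t)\|^2\Big)^{1/2}\le\|y\|_T+\|y_0\|\,\mathbb P(\tau<T)^{1/2}\le r+\mathcal O(\sqrt c\,\varepsilon).
$$

This is at most $r+\varepsilon$ for small enough $c$. ∎

### A.6 Proof of Corollary 3.4

The first statement follows from Lemma 3.1. For the second, fix $c$, let $\Gamma_0=r+\sigma+\zeta+\sqrt{L\Delta}$, and choose

$$
\varepsilon=\frac r4+\varepsilon',\qquad\varepsilon'=C_1\left[\Big(\frac{L\Delta\sigma^2}{NT}\Big)^{1/4}+A\Gamma_0\sqrt{\frac{\log(2T)}T}\right],
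$$

with an absolute constant $C_1\ge1$. Then $\bar r\le5\varepsilon$ and $\Gamma=\Gamma_0+\varepsilon\le(1+2\sqrt T)\varepsilon$, so $\Lambda\lesssim\log(2T)$. The bracket in Theorem 3.3 is consequently

$$
\mathcal O\big(T/C_1^2+A^2\log(2T)\big).
$$

The condition on $T$ thus holds when $C_1$ and $C$ are large enough. The theorem gives the bound $(5r/4+\varepsilon')^2\le2r^2+5\varepsilon'^2$. Substituting the value of $r$, and using $A\le3N$ and $r\le4\zeta$, completes the proof. ∎

For a general rule and $T\ge CA^2\log(2T)$, the same choice of $\varepsilon$ gives the floor $2r^2$ listed in Table 1.

### A.7 Proof of Proposition 3.5

Let $d=1$, $\theta_0=0$, and $L=r_0^2/(2\Delta)$. Define $\phi$ by $\phi(0)=0$ and $\phi'(\theta)=\Pi_{r_0}(L\theta)$. Give $f$ clients the loss $\phi(\theta)+\zeta\theta$, another $f$ clients the loss $\phi(\theta)-\zeta\theta$, and the rest the loss $\phi(\theta)$. All clients report exact gradients.

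Declaring either of the first two groups malicious produces two instances that the server cannot distinguish. Their objectives are $\phi(\theta)\pm r_0\theta$. Both have infimum $-\Delta$ and satisfy (A2) and the two stated versions of (A1′).

At every $\theta$, their Goldstein measures are at least $|\phi'(\theta)\pm r_0|-L\rho$. The two measures therefore sum to at least $2r_0-2L\rho\ge r_0$. Averaging over the iterates, one of the two instances has expected error at least $r_0/2$. ∎

### A.8 Proof of Corollary 3.6

Assumption (A2) and resilience enter the proofs in four places.

1. Proposition A.2 and Lemma A.5 use a bound on $\|y_j-y\|$. This bound is now $\sqrt N\zeta$, which replaces $\zeta$ in $\Gamma$ and in (6).
2. Lemma A.7 needs only the mean of $\|y_k-y\|_T^2$ over $k\in\mathcal H$, which is still at most $\zeta^2$.
3. Lemma A.8 uses $\zeta\le Nr$, which follows from $\kappa\ge1/N$.
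4. Lemma A.6 uses (8), which we now re-derive.

With $\psi(v)=v$, we have $\psi_{jk}=(y_j-y_k)+(p_j-y_j)-(p_k-y_k)$. The mean of $\|y_j-y_k\|_T^2$ over $j,k\in\mathcal H$ is at most $2\zeta^2$. Cauchy–Schwarz and Lemma A.5 give

$$
Q^2\le\sqrt2\,\zeta Q+6\chi(\chi+Q),
$$

and hence $Q\le\sqrt2\,\zeta+7\chi$. The variance of the honest forecasts is half their mean squared pairwise distance. Robustness therefore implies

$$
\|F-p_{\mathcal H}\|_T\le\sqrt{\kappa/2}\;Q\le r+5\sqrt\kappa\,\chi .
$$

This gives (8) with $\sqrt\kappa$ in place of $\lambda$. All other steps are unchanged. ∎
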